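\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{On the Pointwise Minimax Risk of Nadaraya-Watson Quotients under Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regression estimators obtained by dividing a weighted sum of the responses, with a deterministic weight function, by an arbitrary function of the design. We prove a finite sample lower bound for all of them. Then, for a design density which is positive and continuous at the estimation point, we find their exact asymptotic pointwise minimax risk over Taylor classes with bounded coefficients. The result holds for every smoothness $\beta>1$, every dimension $d$ and every bounded sequence of noise levels $\sigma\geqslant0$. The classical rate is valid down to $\sigma\asymp n^{-1/(2\beta+d-2)}$. Below this threshold, the risk has order $\sigma/n+n^{-2}$ if $d=1$, $1/n$ divided by an explicit logarithm if $d=2$, and $n^{-2\beta/(2\beta+d-2)}$ if $d\geqslant3$. The optimal weights depend on the class, on $\sigma$ and on the design density. For $\beta=2$, they connect the Epanechnikov kernel, the Cauchy kernel and Shepard's inverse square weights. Finally, we consider the two bandwidths estimator of Comte and Marie, for $d=1$, Gaussian noise, a nonconstant Lipschitz regression function and a finite collection of bandwidths in a polynomial range. However the bandwidths are selected, the product of the $\mathbb L^2$ errors of the denominator and of the quotient is at least of order $1/n$.
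\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d. random vectors of $\R^d$ with density $f$, and let
\[
Y_i=b(X_i)+\varepsilon_i\ ;\ i\in\{1,\dots,n\},
\]
where the errors are i.i.d., centered and independent of the design. Their variance $\sigma^2$ may depend on $n$ and may vanish. We call \emph{quotient estimator} of $b(x)$ any statistic
\begin{equation}\label{quotient}
\widehat b(x)=\frac{1}{G}\sum_{i=1}^nA(X_i)Y_i,
\end{equation}
where $A:\R^d\to\R$ is a deterministic measurable function and $G$ is a measurable function of $X_1,\dots,X_n$ with values in $(\R\setminus\{0\})\cup\{\infty\}$. Both may depend on $n$, $x$, $\sigma$ and $f$. The choice $G=\sum_iA(X_i)$ gives the estimator of Nadaraya \cite{Nad} and Watson \cite{Wat}, with an arbitrary kernel, and Shepard's interpolant \cite{She}. But $G$ can also be any estimator of $f(x)$, adaptive or truncated.

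Comte and Marie \cite{CM} asked whether the numerator and the denominator can be tuned separately, as estimators of $bf$ and $f$, so that both of them and their ratio perform well. They proved oracle inequalities for this two bandwidths Nadaraya-Watson (2bNW) estimator, in particular with the PCO method of Lacour {\it et al.} \cite{LMR}. Yet in their simulations with small noise, even the ratio of the two oracles lost by a wide margin to a ratio of two severely undersmoothed estimators sharing one bandwidth. They gave a heuristic explanation. Their experiment raises two questions. How much can a quotient gain from a small noise, and with which kernels? And does a good quotient require a bad denominator?

For a fixed noise level, optimal kernels are well understood, see Epanechnikov \cite{Epa}, Sacks and Ylvisaker \cite{SY}, Donoho and Liu \cite{DL} and Fan \cite{Fan}. For a variable noise level, DeVore {\it et al.} \cite{DNPPS} determined the minimax rates among all estimators when the sampling points can be chosen. On H\"older balls, the squared $\mathbb L^2$ error has order $(\sigma^2/n)^{2\beta/(2\beta+d)}+n^{-2\beta/d}$. Local averages on a random design have an additional variance, which involves the gradient of $b$. It appears in Singer \cite{Sin} for graph Laplacians, and in Biau and Devroye \cite{BD}, Chapter 15, for nearest neighbors without noise. Singular kernels have been studied by Devroye {\it et al.} \cite{DGK}, Belkin {\it et al.} \cite{BRT} and Barzilai {\it et al.} \cite{BKS}, who ask whether interpolating noisy data is compatible with consistency or with the classical rates. These results on local averages concern particular weights. We know of no lower bound over all kernels, and of no optimal kernel, when $\sigma\to0$.

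In Section \ref{section_finite}, we prove that for every $n$, $f$, $b$ and $A$, the Nadaraya-Watson estimator satisfies
\[
\E[(\widehat b(x)-b(x))^2]\geqslant
\E\left[\left(\sum_{i=1}^n\frac{1}{\sigma^2+(b(X_i)-b(x))^2}\right)^{-1}\right],
\]
provided that its denominator is almost surely nonzero. So, whatever the kernel, the variations of $b$ are paid for as if they were noise.

Section \ref{section_minimax} contains our main result, the exact asymptotic minimax risk of the family (\ref{quotient}) at a point where $f$ is positive and continuous. It holds on Taylor classes with bounded coefficients, for every $\beta>1$, every $d$ and every bounded sequence of noise levels. For $\beta=2$ and a locally uniform design, the optimal kernel is
\[
u\longmapsto\frac{(h^2-|u|^2)_+}{\ell^2+|u|^2},
\]
with a modification for $d=1$ and very small noise. It does have two bandwidths, but both are shared by the numerator and the denominator. The outer one, $h$, controls the bias. The inner one, $\ell$, is essentially the noise level divided by the slope. This is the Epanechnikov kernel when $\ell\gg h$, and a tapered Cauchy kernel when $\ell\ll h$. Without noise, it has the inverse square decay that Shepard recommended on empirical grounds. In the plane, this decay gains a factor $\log(n)$ over every fixed nonnegative bounded kernel with compact support. We do not address adaptation to the parameters of the class.

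The bounds above require a deterministic numerator kernel. In Section \ref{section_2bNW}, we fix the shape of the kernel, take $d=1$ and Gaussian errors, and allow both bandwidths to be chosen from the data within a polynomial range. We show that a small error of the denominator forces a large error of the quotient. The proofs are gathered in Section \ref{section_proofs}.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm, and $\mathbb B_t:=\{u\in\R^d:|u|\leqslant t\}$.
\item $U_i:=X_i-x$, $A_i:=A(X_i)$ and $S:=\sum_iA_i$.
\item The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants which do not depend on $n$, $\sigma$ or the estimator. We write $a_n\sim a_n'$ if $a_n/a_n'\to1$.
\end{enumerate}

\section{A finite sample bound on the risk of quotient estimators}\label{section_finite}

No assumption on $f$ or $b$ is needed here. Fix $x$ and consider
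\[
v_i:=\sigma^2+(b(X_i)-b(x))^2\quad\text{and}\quad T:=\sum_{i=1}^n\frac1{v_i}\in(0,\infty].
\]

\begin{theorem}\label{thm_finite}$\;$
\begin{itemize}
\item[(i)] If $S\neq0$ almost surely, then
\[
\E\left[\left(\frac1S\sum_{i=1}^nA_iY_i-b(x)\right)^2\right]\geqslant\E\left(\frac1T\right).
\]
Equality holds for $A_i=1/v_i$ when $b(X_1)-b(x)$ is symmetric and $v_1>0$ almost surely.
\item[(ii)] For every quotient estimator and every $M>0$, the average of the mean squared errors at $x$ under the two regression functions $b-b(x)\pm M$ is at least $\E[(T+n/M^2)^{-1}]$.
\end{itemize}
\end{theorem}

Note that $1/T$ is the Gauss-Markov variance for independent unbiased observations of $b(x)$ with variances $v_i$. Given the design, the $Y_i$'s are biased, and their biases could cancel out, as they do to first order in a local linear fit. Theorem \ref{thm_finite} says that no kernel brings the risk below this benchmark. Two regression functions are needed in (ii) because the constant $0$ is a quotient estimator.

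\begin{remark}
Assume that $\sigma>0$ and that $b(X_1)$ has a density $p$. Let $C_\sigma$ be the Cauchy density with scale $\sigma$. Then $\E(T)=\pi n(C_\sigma\ast p)(b(x))/\sigma$. By Jensen's inequality, every Nadaraya-Watson estimator as in (i) satisfies
\[
\int\E[(\widehat b(x)-b(x))^2]f(x)dx\geqslant\frac{\sigma}{\pi n}\int\frac{p(t)}{(C_\sigma\ast p)(t)}dt.
\]
By Fatou's lemma, the lower limit of the last integral as $\sigma\to0$ is at least the Lebesgue measure of $\{p>0\}$. So, the MISE is at least of order $\sigma/n$, and not only $\sigma^2/n$. This holds even for weights built with full knowledge of $b$ and $f$.
\end{remark}

\section{The minimax quotient estimator}\label{section_minimax}

Fix $\beta>1$ and $L,\kappa,M>0$. Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree strictly smaller than $\beta$. Consider the Taylor class $\mathcal B$ of the measurable functions $b$ such that
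\[
|b(x+u)-Q(u)|\leqslant L|u|^\beta\ ;\ \forall u\in\R^d
\]
for some $Q\in\mathcal P$ with $|\nabla Q(0)|\leqslant\kappa$, all the other coefficients of $Q$ being bounded by $M$. Classes of this type are used in \cite{SY} and \cite{Fan}. We study
\[
\mathcal R_n:=\inf_{A,G}\ \sup_{b\in\mathcal B}\E[(\widehat b(x)-b(x))^2],
\]
where the infimum is taken over all the quotient estimators (\ref{quotient}).

\begin{assumption}\label{ass_minimax}
The density $f$ is continuous at $x$, $f_0:=f(x)>0$, and the sequence $\sigma=\sigma_n\geqslant0$ is bounded.
\end{assumption}

Consider
\[
\lambda:=\frac{\kappa^2}{d},\qquad \ell^2:=\frac{\sigma^2}{\lambda}+n^{-2/d},\qquad
v(u):=\sigma^2+\lambda|u|^2,\qquad w(u):=\lambda(\ell^2+|u|^2).
\]
Thus, $w$ is $v$ regularized at the scale of the spacings of the design. For $P\in\mathcal P$, consider also
\[
m_P(u):={\rm sign}(P(u))(|P(u)|-L|u|^\beta)_+\quad\text{and}\quad
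\Phi(P):=nf_0\int\frac{m_P^2}{w},
\]
and define
\begin{equation}\label{def_r}
r_n:=\max_{P\in\mathcal P}\frac{P(0)^2}{1+\Phi(P)}.
\end{equation}
By Lemma \ref{lem_var}, the maximum is reached at a radial polynomial $P_*$ such that $P_*(0)>0$. The associated kernel is
\begin{equation}\label{def_K}
K_*:=\frac{nf_0r_n}{P_*(0)}\cdot\frac{m_{P_*}}{w}.
\end{equation}
Lastly, set $\alpha:=\beta\wedge2$ and $\gamma:=(\alpha-1)/8$.

\begin{theorem}\label{thm_minimax}
Under Assumption \ref{ass_minimax}, the following statements hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $d\geqslant2$, or if $d=1$ and $n\sigma\to\infty$, then $\mathcal R_n\sim r_n$.
\item[(ii)] If $d=1$ and $n\sigma\to\tau\in[0,\infty)$, then
\[
n^2\mathcal R_n\longrightarrow\Pi(\tau):=\int_0^\infty\exp\left(-f_0\int_\R\big(1-e^{-s/(\tau^2+\kappa^2z^2)}\big)dz\right)ds.
\]
\end{itemize}
These risks are attained by Nadaraya-Watson estimators. If $d\geqslant2$ or $\sigma>n^{\gamma-1}$, take $A_i=K_*(U_i)/(nf(X_i))$, and set the estimator to $0$ when $S<1/2$. Otherwise, take $A_i=\mathbf 1_{|U_i|\leqslant n^{2\gamma-1}}/(v(U_i)f(X_i))$, and set it to $0$ when $S=0$.
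\end{theorem}

Up to extracting subsequences, the theorem covers every bounded sequence of noise levels. It shows that allowing a denominator different from the sum of the numerator weights brings nothing, not even in the constant.

With $\sigma^2$ in place of $w$, (\ref{def_r}) is the classical expression of the linear minimax risk (see \cite{DL}), and the thresholded polynomial in (\ref{def_K}) is that of Sacks and Ylvisaker \cite{SY}. The new feature is the weight $w$, and it changes the rates.

\begin{corollary}\label{cor_rates}
Under Assumption \ref{ass_minimax}, consider $\sigma_*:=n^{-1/(2\beta+d-2)}$. If $\sigma\gtrsim\sigma_*$, then $\mathcal R_n\asymp(\sigma^2/n)^{2\beta/(2\beta+d)}$. If $\sigma=o(\sigma_*)$, then
\begin{align*}
\mathcal R_n&\sim\frac{\kappa\sigma}{\pi f_0n}&&\text{for $d=1$ and $n\sigma\to\infty$,}\\
\mathcal R_n&\sim\frac{\kappa^2}{2\pi f_0^2n^2}&&\text{for $d=1$ and $n\sigma\to0$,}\\
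\mathcal R_n&\sim\frac{\kappa^2}{4\pi f_0n\log(\sigma_*/\ell)}&&\text{for $d=2$,}\\
\mathcal R_n&\asymp n^{-2\beta/(2\beta+d-2)}&&\text{for $d\geqslant3$.}
\end{align*}
\end{corollary}

On the line, below the threshold, the risk depends neither on $\beta$ nor on $L$. For $d\geqslant3$, exact data give a quotient the rate that noisy data would give in dimension $d-2$.

\begin{remark}\label{rem_kernel}
If $\beta\leqslant2$, the radial polynomial $P_*$ is a constant, say $Lh^\beta$. Then,
\[
K_*(u)\propto\frac{(h^\beta-|u|^\beta)_+}{\ell^2+|u|^2},
\quad\text{where}\quad
nf_0L^2\int\frac{(h^\beta-|u|^\beta)_+|u|^\beta}{w(u)}du=1
\]
by Equality (\ref{unit}) below.
\end{remark}

\begin{remark}\label{rem_f}
If $\beta$ is not an even integer and $f(x+u)$ is a polynomial plus $o(|u|^{\beta-1})$, then $f(X_i)$ can be replaced by $f_0$ in the optimal weights. The estimator then involves $f$ only through the number $f_0$. This is proved in Section \ref{proof_upper}.
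\end{remark}

\begin{remark}\label{rem_plane}
For $d=2$ and $\sigma=0$, Corollary \ref{cor_rates} gives $\mathcal R_n\sim\beta\kappa^2/(2\pi(\beta-1)f_0n\log(n))$. This rate is out of reach of a Nadaraya-Watson estimator with $A_i=K(U_i/h)$ and $h\to0$, where $K\geqslant0$ is a fixed bounded kernel with compact support. If $nh^2\leqslant1$, the window is empty with a probability bounded away from $0$, so the maximal risk does not tend to $0$. Otherwise, average over the linear functions with slope $\kappa$. By Lemma \ref{lem_pos} and Jensen's inequality, the maximal risk is at least
\[
\frac{\lambda n\E(A_1^2|U_1|^2)}{(\|K\|_\infty+n\E(A_1))^2}\gtrsim\frac1n.
\]
\end{remark}

\section{The 2bNW estimator with data driven bandwidths}\label{section_2bNW}

In this section, $d=1$ and $K_h:=K(\cdot/h)/h$. The estimator of \cite{CM} is $\widehat b_{h,h'}:=\widehat{bf}_h/\widehat f_{h'}$, where
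\[
\widehat{bf}_h(x):=\frac1n\sum_{i=1}^nK_h(X_i-x)Y_i\quad\text{and}\quad
\widehat f_{h'}(x):=\frac1n\sum_{i=1}^nK_{h'}(X_i-x).
\]
The errors are integrated over a compact interval $I$ of length $|I|>0$.

\begin{assumption}\label{ass_2b}$\;$
\begin{itemize}
\item[(i)] The kernel $K$ is even and Lipschitz, $\int K=1$, and $K$ and $K'$ decay exponentially.
\item[(ii)] On a neighborhood of $I$, $f$ is continuous and positive, and $b$ is Lipschitz. Moreover, $b$ is not constant on $I$, and $\E(|b(X_1)|)<\infty$.
\item[(iii)] The errors are Gaussian, and $\sigma=\sigma_n\geqslant0$ is bounded.
\item[(iv)] The collection $\mathcal H_n$ has at most $n$ elements and lies in $[n^{\nu-1},n^{-\nu}]$, for a fixed $\nu\in(0,1/2)$.
\end{itemize}
\end{assumption}

Conditions (i)--(iii) hold in all the examples simulated in \cite{CM}, when $I$ is interior to the support of $f$. Consider $\mathfrak c_0:=\int K^2$, $\mathfrak c_2:=\int u^2K(u)^2du$ and
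\begin{align*}
\mathbf B(h,h')&:=\int_I\frac{(K_h\ast(bf)-b\,(K_{h'}\ast f))^2}{f},\\
\mathbf V(h,h')&:=\|K_h-K_{h'}\|_2^2\int_Ib^2+\frac{\mathfrak c_0\sigma^2|I|}{h}+\mathfrak c_2h\int_I(b')^2.
\end{align*}

\begin{theorem}\label{thm_2b}
Under Assumption \ref{ass_2b}, the following holds with probability tending to $1$, uniformly in $(h,h')\in\mathcal H_n^2$:
\begin{equation}\label{ISE}
\int_I(\widehat b_{h,h'}-b)^2f=(1+o(1))\left(\mathbf B(h,h')+\frac{\mathbf V(h,h')}{n}\right)
\end{equation}
and
\begin{equation}\label{product}
\int_I(\widehat f_{h'}-f)^2\times\int_I(\widehat b_{h,h'}-b)^2f\geqslant
(1-o(1))\frac{\mathfrak c_0\mathfrak c_2}{n^2}\int_If\int_I(b')^2.
\end{equation}
Moreover, $\mathfrak c_0\mathfrak c_2\geqslant1/(4\pi^2)$ for every kernel.
\end{theorem}

For one bandwidth and a fixed noise level, uniform approximations such as (\ref{ISE}) go back to Marron and H\"ardle \cite{MH}. The last statement is Carlson's inequality \cite{Car}, whose extremal function is the Cauchy kernel. Since the theorem holds for all pairs simultaneously, it applies to the bandwidths selected by PCO and to the oracle bandwidths.

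The first term of $\mathbf V$ is the cost of using two different bandwidths, and it does not decrease with $\sigma$. The third term remains when they are equal, and it is the source of (\ref{product}).

Suppose for instance that $b$ is $C^2$ and $f$ is Lipschitz near $I$, so that $\mathbf B(h,h)=O(h^4)$. Suppose also that $\sigma\leqslant n^{-1/3}$ and that $\mathcal H_n$ contains a bandwidth $h\asymp\sigma$. Then $\widehat b_{h,h}$ has a squared error of order $\sigma/n$. By (\ref{product}), a pair can match this order only if its denominator has a squared error at least of order $1/(n\sigma)$. If the denominator converges at the usual rate $n^{-4/5}$ or faster, the quotient loses a factor at least of order $n^{2/15}$. In this regime, the answer to the question of Comte and Marie is therefore negative for every selection method.

\section{Proofs}\label{section_proofs}

\subsection{Proof of Theorem \ref{thm_finite}}

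We start with a positivity lemma. The Laplace transform argument is classical, and is used in a similar way for self-normalized sums by Gin\'e {\it et al.} \cite{GGM}.

\begin{lemma}\label{lem_pos}
Let $(Z_i,B_i)$ be i.i.d. pairs with $B_i\geqslant0$ and $|Z_i|\leqslant cB_i$ for a constant $c$, and let $D:=\sum_iB_i$. Then,
\[
\E\left[\frac{(\sum_iZ_i)^2}{D^2}\mathbf 1_{D>0}\right]\geqslant\E\left[\frac{\sum_iZ_i^2}{D^2}\mathbf 1_{D>0}\right].
\]
\end{lemma}

\begin{proof}
We have $|Z_1Z_2|\leqslant c^2D^2$ and $D^{-2}=\int_0^\infty te^{-tD}dt$. By Fubini's theorem, each cross term equals
\[
\int_0^\infty t\,[\E(Z_1e^{-tB_1})]^2[\E(e^{-tB_1})]^{n-2}dt\geqslant0.\qedhere
\]
\end{proof}

Consider $Z_i:=A_i(b(X_i)-b(x))$ and $V:=\sigma^2\sum_iA_i^2+(\sum_iZ_i)^2$. Given the design, the average of the two mean squared errors in (ii) is $M^2(S/G-1)^2+V/G^2$. Minimizing over $1/G$,
\begin{equation}\label{Lambda}
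M^2\left(\frac SG-1\right)^2+\frac V{G^2}\geqslant\Lambda:=\frac{V}{S^2+V/M^2},
\end{equation}
with $\Lambda:=M^2$ if $S=V=0$.

Take $B_i:=|A_i|(1+v_i/M^2)^{1/2}$, so that $|Z_i|\leqslant MB_i$. Since $V^{1/2}\leqslant\sum_i|A_i|v_i^{1/2}$, the triangle inequality in $\R^2$ gives $S^2+V/M^2\leqslant D^2$. By Lemma \ref{lem_pos}, and then by the Cauchy-Schwarz inequality,
\[
\E(\Lambda\mathbf 1_{D>0})\geqslant\E\left[\frac{\sum_iA_i^2v_i}{D^2}\mathbf 1_{D>0}\right]
\geqslant\E\left[\frac{\mathbf 1_{D>0}}{T+n/M^2}\right].
\]
On $\{D=0\}$, $\Lambda=M^2\geqslant(T+n/M^2)^{-1}$. This proves (ii).

If $G=S$, the risk does not change when a constant is added to $b$, and (i) follows by letting $M\to\infty$. In the symmetric case with $A_i=1/v_i$, the cross terms of $V/S^2$ are centered given $v_1,\dots,v_n$. The diagonal terms sum to $1/T$, which gives the equality.

\subsection{Proof of Theorem \ref{thm_minimax}}

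Throughout, $n$ is large enough. Define $H>0$ and $J$ by
\[
nH^{2\beta+d}=\ell^2+H^2\quad\text{and}\quad J:=n\int_{\mathbb B_H}\frac1w.
\]
Then $n^{-1/(2\beta+d-2)}\leqslant H\lesssim n^{-1/(2\beta+d)}$, so both $H$ and $1/(nH^d)$ are bounded by negative powers of $n$. We write $m:=m_{P_*}$, $p_0:=P_*(0)$ and $g:=m-p_0$. The proof uses the following lemma, which is established in Section \ref{proof_var}.

\begin{lemma}\label{lem_var}
The maximum in (\ref{def_r}) is reached at a radial polynomial $P_*$ with $p_0>0$. Moreover:
\begin{itemize}
\item[(a)] $\int K_*Q=Q(0)$ for every $Q\in\mathcal P$, and
\[
\frac1{nf_0}\int K_*^2w+\left(L\int|K_*(u)||u|^\beta du\right)^2=r_n.
\]
\item[(b)] The coefficients of $P_*$ tend to $0$, $m$ vanishes outside $\mathbb B_{CH}$ for a constant $C\geqslant1$, and
\[
|g(u)|\lesssim H^\beta\big(1\wedge(|u|/H)\big)^\alpha\leqslant H^{\beta-1}|u|.
\]
\item[(c)] $r_n\asymp1/J$. If $d\leqslant2$ and $\ell/H\to0$, then $r_n\sim1/(f_0J)$.
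\end{itemize}
\end{lemma}

Since $J\gtrsim nH^d/(\ell^2+H^2)=H^{-2\beta}$, we have $r_n\to0$. The quantity $\ell^2J$ increases with $\ell$ for a fixed $H$, and $\ell\geqslant n^{-1/d}$. Hence,
\begin{equation}\label{eff}
\frac{\ell^2}{r_n}\gtrsim n(\ell\wedge H)^d\ \text{ for every }d,\qquad
\frac{\ell^2}{r_n}\gtrsim
\begin{cases}\log(nH^2)&\text{if }d=2,\\ (nH^d)^{1-2/d}&\text{if }d\geqslant3.\end{cases}
\end{equation}
In particular, $r_n=o(\ell^2)$ in case (i).

We also need an elementary moment bound. Consider $V=\sum_ia_i^2+|\sum_i\zeta_i|^2$, where the pairs $(a_i,\zeta_i)$ are i.i.d., $\zeta_i$ is a vector and $a_i^2+|\zeta_i|^2\leqslant t^2$. Both $n\E(a_1^2+|\zeta_1|^2)$ and $n^2|\E(\zeta_1)|^2$ are at most $\E(V)$. So, by centering the $\zeta_i$'s and expanding,
\begin{equation}\label{fourth}
\E(V^2)\lesssim\E(V)^2+t^2\E(V).
\end{equation}

\subsubsection{The lower bound in case (i)}

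Fix a quotient estimator and $\eta\in(0,1/2)$. Here the constants may depend on $\eta$, and the $o(1)$ terms are uniform in $(A,G)$. Since $A$ is arbitrary, neither $S$ nor the numerator need have moments. The proof is divided into four steps.

\medskip\noindent\textbf{Step 1. A prior.} Draw the regression function as
\[
b(x+u)=\pm M+\theta\cdot u\pm g(u),
\]
where the two signs and $\theta$ are independent, the signs are symmetric, and $\theta$ is uniform on the sphere of radius $\kappa$. It belongs to $\mathcal B$, because $|m-P_*|\leqslant L|\cdot|^\beta$, $\nabla P_*(0)=0$ and the coefficients of $P_*$ tend to $0$. As in (\ref{Lambda}), the maximal risk is at least $\E(\Lambda)$, where now
\[
V:=\sigma^2\sum_iA_i^2+\lambda\Big|\sum_iA_iU_i\Big|^2+\Big(\sum_iA_ig(U_i)\Big)^2.
\]
Note that $V^{1/2}$ is a seminorm of the vector $(A_i)$. Set $\psi_i:=|A_i|v(U_i)^{1/2}$. By Lemma \ref{lem_var}(b), $g^2\leqslant v$. So, the value of $V$ computed from the $i$-th observation alone lies between $\psi_i^2$ and $2\psi_i^2$.

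\medskip\noindent\textbf{Step 2. Truncation.} Choose $c>0$ such that $n\PP(|U_1|\leqslant cn^{-1/d})\leqslant\eta$. Let $\PP_0$ be the law of the design given that $|U_i|>cn^{-1/d}$ for all $i$. This event has probability at least $1-\eta$. Under $\PP_0$, the $U_i$'s are i.i.d. and $v(U_i)\gtrsim\ell^2$.

If $n\PP_0(\psi_1>0)\leqslant\eta$, all the weights vanish with probability at least $1-2\eta$, and $\E(\Lambda)\geqslant(1-2\eta)M^2\geqslant r_n$. Otherwise, by continuity, there exists $t>0$ such that
\begin{equation}\label{level}
n\E_0\left(\frac{\psi_1^2}{t^2}\wedge1\right)=\eta.
\end{equation}
Let $\PP_1$ be $\PP_0$ conditioned on $\max_i\psi_i\leqslant t$. The two conditions hold together with probability at least $1-2\eta$. Under $\PP_1$, the $U_i$'s are i.i.d., with a density bounded by $(1+o(1))f_0$ on $\mathbb B_{CH}$. Consider $s:=\E_1(S)$ and $W:=\E_1(V)$. Expanding the squares gives
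\begin{equation}\label{W}
W\geqslant n\E_1(\psi_1^2)+[n\E_1(A_1g(U_1))]^2.
\end{equation}

\medskip\noindent\textbf{Step 3. A bound on $s$.} Since $p_0s=n\E_1(A_1m(U_1))-n\E_1(A_1g(U_1))$, the Cauchy-Schwarz inequality and (\ref{W}) give
\[
p_0^2s^2\leqslant W\left(1+n\E_1\left[\frac{m(U_1)^2}{v(U_1)}\right]\right).
\]
Fix $k>1$. On $\{|u|\geqslant kn^{-1/d}\}$, we have $w\leqslant(1+k^{-2})v$. This region contributes at most $(1+o(1))(1+k^{-2})\Phi(P_*)$ to the last term. By Lemma \ref{lem_var}(b), the remaining region contributes $O(p_0^2/\ell^2+H^{2\beta-2})$. This is negligible compared with $1+\Phi(P_*)=p_0^2/r_n$. As $k$ is arbitrary,
\begin{equation}\label{s}
s^2\leqslant(1+o(1))\frac W{r_n}.
\end{equation}

\medskip\noindent\textbf{Step 4. Conclusion.} Set $\mathfrak k:=1600/\eta$. There are two cases.

Assume first that $t^2\leqslant\mathfrak kW$. By (\ref{fourth}), $\E_1(V^2)\lesssim W^2$. Since $A_i^2\lesssim\psi_i^2/\ell^2$, Inequalities (\ref{fourth}) and (\ref{W}) also give $\E_1[(S-s)^4]\lesssim W^2/\ell^4$. By (\ref{s}) and $r_n=o(\ell^2)$,
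\[
\E_1(VS^2)^{1/2}\leqslant|s|W^{1/2}+\big(\E_1(V^2)\E_1[(S-s)^4]\big)^{1/4}\leqslant(1+o(1))Wr_n^{-1/2}.
\]
Then, by the Cauchy-Schwarz inequality,
\[
\E_1(\Lambda)\geqslant\frac{W^2}{\E_1(VS^2)+\E_1(V^2)/M^2}\geqslant(1-o(1))r_n.
\]
Therefore, $\E(\Lambda)\geqslant(1-2\eta-o(1))r_n$.

Assume now that $t^2>\mathfrak kW$. We show that a single observation dominates with positive probability. By (\ref{level}) and (\ref{W}),
\[
\eta\geqslant n\PP_0(\psi_1>t)\geqslant\eta-W/t^2\geqslant\eta/2.
\]
So, with $\PP_0$-probability at least $\eta/4$, exactly one index $j$ satisfies $\psi_j>t$. Given this event and $(j,U_j)$, the other points are i.i.d. with the same marginal as under $\PP_1$. Let $V'$ and $S'$ be computed from these $n-1$ points. The conditional mean of $V'$ is at most $W$, and that of $(S')^2$ is at most $s^2+n\E_1(A_1^2)\leqslant3W/r_n$. By Markov's inequality, with conditional probability at least $1/2$,
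\[
V'\leqslant4W\leqslant t^2/4\quad\text{and}\quad(S')^2\leqslant12W/r_n.
\]
In that case, $V^{1/2}\geqslant\psi_j-t/2\geqslant\psi_j/2$ and
\[
\frac1\Lambda=\frac{S^2}V+\frac1{M^2}\leqslant\frac8{v(U_j)}+\frac{96}{\mathfrak kr_n}+\frac1{M^2}\leqslant\frac{100}{\mathfrak kr_n}.
\]
All this happens with probability at least $\eta/16$, and so $\E(\Lambda)\geqslant r_n$.

Since $\eta$ is arbitrary, $\mathcal R_n\geqslant(1-o(1))r_n$.

\subsubsection{The lower bound in case (ii)}

The functions $y\mapsto\pm M+\kappa(y-x)$ belong to $\mathcal B$. By Theorem \ref{thm_finite}(ii),
\[
n^2\mathcal R_n\geqslant\int_0^\infty e^{-s/(nM^2)}\big[\E\big(e^{-s/(n^2v(U_1))}\big)\big]^nds.
\]
For a fixed $s$, the change of variable $z=nu$ shows that
\[
n\E\big(1-e^{-s/(n^2v(U_1))}\big)\longrightarrow f_0\int_\R\big(1-e^{-s/(\tau^2+\kappa^2z^2)}\big)dz.
\]
Indeed, dominated convergence applies on a neighborhood of $x$ where $f$ is bounded, and its complement contributes $O(1/n)$. By Fatou's lemma, $\liminf n^2\mathcal R_n\geqslant\Pi(\tau)$.

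\subsubsection{The upper bounds}\label{proof_upper}

All the estimates below are uniform in $b\in\mathcal B$. For $|u|\leqslant1$,
\begin{equation}\label{taylor}
b(x+u)-b(x)=\theta\cdot u+e(u)\quad\text{with}\quad|\theta|\leqslant\kappa\quad\text{and}\quad|e(u)|\lesssim|u|^\alpha.
\end{equation}

\noindent\textbf{Step 1. The case $d\geqslant2$ or $\sigma>n^{\gamma-1}$.} Here $A_i=K_*(U_i)/(nf(X_i))$, so $\E(S)=1$. With $V:=\sigma^2\sum_iA_i^2+(\sum_iA_i(b(X_i)-b(x)))^2$, the risk is at most
\[
\E(VS^{-2}\mathbf 1_{S\geqslant1/2})+M^2\PP(S<1/2).
\]
Since $K_*$ is radial, $\int K_*(u)^2(\theta\cdot u)^2du\leqslant\lambda\int K_*(u)^2|u|^2du$. Its support shrinks to $\{0\}$. So, by (\ref{taylor}) and Lemma \ref{lem_var}(a),
\[
\E(V)\leqslant\frac{1+o(1)}{nf_0}\int K_*^2w+\left(\int K_*(u)(b(x+u)-b(x))du\right)^2\leqslant(1+o(1))r_n.
\]
Write $m=p_0+g$, and recall that $p_0^2\geqslant r_n$. By Lemma \ref{lem_var}(b), with $w_i:=w(U_i)$,
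\begin{equation}\label{A}
|A_i|\lesssim\frac{r_n}{w_i}+H^{\beta-1}\left(\frac{r_n}{w_i}\right)^{1/2}
\quad\text{and}\quad
(A_i)_-\lesssim H^{\beta-1}\left(\frac{r_n}{w_i}\right)^{1/2}\lesssim H^{\beta-1}.
\end{equation}
Thus $A_i^2w_i\lesssim r_n$, and (\ref{fourth}) gives $\E(V^2)\lesssim r_n^2$. By Lemma \ref{lem_var}(a), $n\E(A_1^2)\lesssim r_n/\ell^2\to0$, so $S\to1$ in probability. By the Cauchy-Schwarz inequality,
\[
\E(VS^{-2}\mathbf 1_{S\geqslant1/2})\leqslant\E(V)+o(r_n)\leqslant(1+o(1))r_n.
\]

It remains to bound $\PP(S<1/2)$. We claim that $n\E(A_1^2)\lesssim\log(n)^{-2}$. By (\ref{eff}), $r_n/\ell^2$ is bounded by a negative power of $n$, except possibly when $d=2$ and $\ell\leqslant n^{\gamma-1/2}$. In that case, $H/\ell$ exceeds a positive power of $n$, so $r_n\asymp1/(n\log(n))$. Then, by (\ref{A}),
\[
n\E(A_1^2)\lesssim nr_n^2\int_{\R^2}\frac1{w^2}+H^{2\beta-2}r_nJ\lesssim\frac{nr_n^2}{\ell^2}+H^{2\beta-2}\lesssim\frac1{\log(n)^2}.
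\]
This proves the claim. The one-sided Bernstein inequality (see \cite{BLM}, Chapter 2) and (\ref{A}) give, for some constants $c,c'>0$,
\[
\PP(S<1/2)\leqslant\exp\left(-\frac{c}{n\E(A_1^2)+H^{\beta-1}}\right)\leqslant e^{-c'\log(n)^2}=o(r_n).
\]

\medskip\noindent\textbf{Step 2. The case $d=1$ and $\sigma\leqslant n^{\gamma-1}$.} Set $\varrho:=n^{2\gamma-1}$. Our choice of $\gamma$ ensures that $n\varrho^{2\alpha-1}\to0$. Let $N$ be the number of indices such that $|U_i|\leqslant\varrho$, and consider
\[
T_\varrho:=\sum_{i=1}^n\frac{\mathbf 1_{|U_i|\leqslant\varrho}}{v(U_i)}\quad\text{and}\quad q_n:=\E(T_\varrho^{-1}\mathbf 1_{N>0}).
\]
Then $S=(1+o(1))T_\varrho/f_0$, uniformly in the sample.

Given $|U_i|=u$, the two signs of $U_i$ have probabilities proportional to $f(x+u)$ and $f(x-u)$. Hence, given $|U_1|,\dots,|U_n|$, the variables $A_i(\theta U_i+\varepsilon_i)$ are independent and centered. Their variances are at most $(1+o(1))/(f_0^2v(U_i))$. So, their sum divided by $S$ has a second moment on $\{N>0\}$ at most $(1+o(1))q_n$. For the remainder in (\ref{taylor}), Jensen's inequality gives
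\[
\left(\frac1S\sum_iA_ie(U_i)\right)^2\leqslant\frac1S\sum_iA_ie(U_i)^2\lesssim\frac{N\varrho^{2\alpha-2}}{T_\varrho}.
\]
Outside an event of probability $O(e^{-cn\varrho})$, we have $0<N\leqslant4f_0n\varrho$. Moreover, $1/T_\varrho\lesssim\varrho^2$ when $N>0$. The risk is therefore at most $(1+o(1))q_n+o(n^{-2})$.

On $\{N>0\}$, $1/T_\varrho=(1+o(1))\int_0^1e^{-tT_\varrho}dt$. With $t=s\ell/n$ and $u=\ell z$,
\[
q_n\leqslant(1+o(1))\frac\ell n\int_0^{n/\ell}e^{-(1-o(1))f_0F_n(s)}ds,
\]
where
\[
F_n(s):=n\ell\int_{|z|\leqslant\varrho/\ell}\left[1-\exp\left(-\frac{s}{n\ell(\sigma^2/\ell^2+\kappa^2z^2)}\right)\right]dz.
\]
We have $n\ell\geqslant1$, $\sigma/\ell\leqslant\kappa$ and $\varrho/\ell\gtrsim n^\gamma$. Since $a\mapsto a(1-e^{-y/a})$ is nondecreasing,
\[
F_n(s)\gtrsim s^{1/2}\wedge n^\gamma\geqslant s^{\gamma/2}\quad\text{for}\quad1\leqslant s\leqslant n/\ell\leqslant n^2.
\]
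So, dominated convergence applies. If $n\sigma\to\tau$, rescaling $s$ and $z$ by the limit of $n\ell$ gives $\limsup n^2q_n\leqslant\Pi(\tau)$. If $n\sigma\to\infty$, then $\ell\sim\sigma/\kappa$ and $F_n(s)\to\pi s/\kappa^2$, whence $q_n\leqslant(1+o(1))\kappa\sigma/(\pi f_0n)$. In this case, $\ell/H\to0$ and $J\sim\pi n/(\kappa\sigma)$, so the bound is equivalent to $r_n$ by Lemma \ref{lem_var}(c). This proves the upper bounds of Theorem \ref{thm_minimax}.

\medskip\noindent\textbf{Step 3. Proof of Remark \ref{rem_f}.} Replace $f(X_i)$ by $f_0$ in the weights. In Step 1, only $\E(S)$ and the bias need to be reconsidered. We have $\int|K_*|\leqslant(\int K_*^2w)^{1/2}(\int_{\mathbb B_{CH}}1/w)^{1/2}\lesssim1$, so $\E(S)\to1$. Next, $(Q(u)-Q(0))f(x+u)$ is a polynomial of degree at most $\beta$, vanishing at $0$, plus $o(|u|^\beta)$. The integral of this polynomial against $K_*$ is zero, since any term of degree exactly $\beta$ is odd. So, the bound on the bias changes by $o(r_n^{1/2})$. In Step 2, the conditional mean of $A_iU_i$ is now $O(A_i|U_i|^\alpha)$, and it is absorbed in the remainder.

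\subsubsection{Proof of Lemma \ref{lem_var}}\label{proof_var}

For $P\in\mathcal P$ and $c\geqslant0$, consider
\[
\Psi(P,c):=2P(0)-c^2-nf_0\int\frac{(|P(u)|-cL|u|^\beta)_+^2}{w(u)}du.
\]
This function is concave, and upper semicontinuous by Fatou's lemma. The quantity subtracted from $2P(0)$ is homogeneous of degree two and positive outside the origin. Hence, $\Psi$ reaches its maximum. For $c>0$,
\[
\Psi(cP,c)=2cP(0)-c^2(1+\Phi(P)).
\]
If $P(0)>0$, the maximum of this expression over $c$ is $P(0)^2/(1+\Phi(P))$. So, $\max\Psi>0$. A maximizer cannot have $c=0$: we would have $P\neq0$, and then $\Psi(P,c)-\Psi(P,0)\geqslant ac-c^2$ for some $a>0$ and all small $c$. By concavity, a maximizer can be averaged over the orthogonal group. It then has the form $(cP_*,c)$, where $P_*$ is radial, $p_0>0$, and $P_*$ solves (\ref{def_r}).

\medskip\noindent(a) The derivative of $\Phi$ at $P_*$ in the direction $Q$ is $2nf_0\int mQ/w$. The first order condition in (\ref{def_r}) is therefore $\int K_*Q=Q(0)$. Take $Q=P_*$. Since $mP_*=m^2+L|m||\cdot|^\beta$, we get
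\begin{equation}\label{unit}
nf_0L\int\frac{|m(u)||u|^\beta}{w(u)}du=1.
\end{equation}
The two terms in (a) are then $r_n^2\Phi(P_*)/p_0^2$ and $r_n^2/p_0^2$. Their sum is $r_n$.

\medskip\noindent(b) Since $p_0>0$ and $\deg(P_*)<\beta$, there exists $\rho>0$ such that $\sup_{\mathbb B_\rho}|P_*|=2L\rho^\beta$. By scaling and equivalence of norms on $\mathcal P$, the coefficients of degree $k$ of $P_*$ are $O(\rho^{\beta-k})$, and $|\nabla P_*|\lesssim\rho^{\beta-1}$ on $\mathbb B_\rho$. So, $|m|\geqslant L\rho^\beta/2$ on a subset of $\mathbb B_\rho$ of volume $\gtrsim\rho^d$. By (\ref{unit}), $n\rho^{2\beta+d}\lesssim\ell^2+\rho^2$, which implies $\rho\lesssim H$.

The coefficients of degree $k$ are thus $O(H^{\beta-k})$. For $C$ large enough, it follows that $|P_*(u)|\leqslant L|u|^\beta$ outside $\mathbb B_{CH}$. There, $m=0$ and $|g|=p_0\lesssim H^\beta$. Inside this ball, we use $|g(u)|\leqslant|P_*(u)-p_0|+L|u|^\beta$ and the fact that $P_*$ has no linear term.

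\medskip\noindent(c) The constant polynomial $LH^\beta$ gives $1/r_n\leqslant L^{-2}H^{-2\beta}+f_0J\lesssim J$. Conversely, by scaling and equivalence of norms, the mean of $P_*^2$ on any centered ball is $\gtrsim p_0^2$. The function $\mathbf 1_{\mathbb B_H}/w$ is a mixture of indicators of such balls. Hence,
\[
p_0^2J\lesssim n\int_{\mathbb B_H}\frac{P_*^2}w\lesssim\Phi(P_*)+n\int_{\mathbb B_H}\frac{|u|^{2\beta}}{w(u)}du\lesssim\Phi(P_*)+1,
\]
that is, $r_n\lesssim1/J$.

Now, assume that $d\leqslant2$ and $\ell/H\to0$. Then $nH^{d-2}\sim H^{-2\beta}=o(J)$. By $\int K_*=1$, by (b), and since $\alpha>1$,
\[
\frac1{r_n}=nf_0\int_{\mathbb B_{CH}}\frac{1+g/p_0}{w}=f_0J+O(nH^{d-2})+O\left(\frac{H^\beta}{p_0}nH^{d-2}\right).
\]
As $p_0^2\geqslant r_n\gtrsim1/J$, the last term is $O(H^{-\beta}J^{1/2})=o(J)$. This concludes the proof.

\subsection{Proof of Corollary \ref{cor_rates}}

Note that $n^{-1/d}=o(\sigma_*)$. If $\sigma\gtrsim\sigma_*$, then $\ell\asymp\sigma$, $H\asymp(\sigma^2/n)^{1/(2\beta+d)}\lesssim\ell$ and $J\asymp H^{-2\beta}$. If $\sigma=o(\sigma_*)$, then $H\sim\sigma_*$, $\ell/H\to0$ and
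\[
J\sim\frac{\pi n}{\kappa^2\ell}\ \ (d=1),\qquad
J\sim\frac{4\pi n}{\kappa^2}\log\left(\frac H\ell\right)\ \ (d=2),\qquad
J\asymp nH^{d-2}\ \ (d\geqslant3).
\]
Apply Theorem \ref{thm_minimax} and Lemma \ref{lem_var}(c). Finally, $\int_\R(1-e^{-s/(\kappa z)^2})dz=2\sqrt{\pi s}/\kappa$, which gives $\Pi(0)=\kappa^2/(2\pi f_0^2)$.

\subsection{Proof of Theorem \ref{thm_2b}}

We use Talagrand's inequality in the following form (see Klein and Rio \cite{KR}). Let $\xi_1,\dots,\xi_n$ be i.i.d. centered variables in a separable Hilbert space, such that $\|\xi_1\|\leqslant\mathfrak u$ and $\E(\langle\varphi,\xi_1\rangle^2)\leqslant\mathfrak v$ whenever $\|\varphi\|\leqslant1$. Then $Z:=\|\sum_i\xi_i\|$ satisfies
\begin{equation}\label{talagrand}
\PP(|Z-\E(Z)|\geqslant t)\leqslant2\exp\left(-\frac{ct^2}{n\mathfrak v+\mathfrak u\E(Z)+\mathfrak ut}\right)
\end{equation}
for a universal constant $c>0$. All the estimates below are uniform in $(h,h')$.

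\medskip\noindent\textbf{Step 1. Reduction to a sum.} Since $nh'\geqslant n^\nu$ and $K$ is Lipschitz, Bernstein's inequality on a grid of polynomial size shows that $\max_{h'}\sup_I|\widehat f_{h'}-f|\to0$ in probability. So, the left-hand side of (\ref{ISE}) is $(1+o(1))\|\widehat{bf}_h-b\widehat f_{h'}\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L^2(I,dx/f(x))$.

Let $I'$ be a compact neighborhood of $I$ on which Assumption \ref{ass_2b}(ii) holds. With probability tending to $1$, $\sum_i|Y_i|\leqslant n^2$ and $\max_i|\varepsilon_i|\leqslant\sigma\log(n)$. On this event, the observations outside $I'$ contribute less than any power of $1/n$. The same is true of their contribution to $\mathbf B$. As $\mathbf V\gtrsim h\geqslant1/n$, they can be discarded. Thus, it suffices to study $\|n^{-1}\sum_i\xi_i\|^2$, where
\[
\xi_i(x):=\mathbf 1_{X_i\in I'}\big[b(x)\Delta(X_i-x)+(b(X_i)-b(x)+\widetilde\varepsilon_i)K_h(X_i-x)\big],
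\]
with $\Delta:=K_h-K_{h'}$ and $\widetilde\varepsilon_i:=\varepsilon_i\mathbf 1_{|\varepsilon_i|\leqslant\sigma\log(n)}$.

\medskip\noindent\textbf{Step 2. Moments.} Set $\delta:=1-(h\wedge h')/(h\vee h')$. There is a function $\Gamma(u)=e^{-c|u|}$ such that
\[
|\Delta|\lesssim\delta(\Gamma_h+\Gamma_{h'})\quad\text{and}\quad(1+|u|)|K(u)|\lesssim\Gamma(u).
\]
The first bound is immediate for $\delta\geqslant1/2$, and follows by differentiating in the bandwidth otherwise. Together with $\|\Delta\|_2\geqslant|\|K_h\|_2-\|K_{h'}\|_2|$, it gives
\[
\mathbf V\asymp\frac{\delta^2}{h\wedge h'}+\frac{\sigma^2}h+h.
\]
In the integral defining $\E(\|\xi_1\|^2)$, write $X_1=x+u$. By these envelopes and dominated convergence, we may replace $f(x+u)\mathbf 1_{x+u\in I'}$ by $f(x)$, and $b(x+u)-b(x)$ by $b'(x)u$, at a cost $o(\mathbf V)$. The cross term then vanishes, because $\Delta$ is even and $u\mapsto uK_h(u)$ is odd. Hence, $\E(\|\xi_1\|^2)=(1+o(1))\mathbf V$. The envelopes and Young's convolution inequality also give
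\[
\|\xi_1\|^2\lesssim\mathbf V\log(n)^2\quad\text{and}\quad
\sup_{\|\varphi\|\leqslant1}\E(\langle\varphi,\xi_1\rangle^2)\lesssim(\delta+h+\sigma)^2\lesssim n^{-\nu}\mathbf V.
\]
In particular, $\|\E(\xi_1)\|^2=o(\mathbf V)$.

\medskip\noindent\textbf{Step 3. Concentration.} Consider $\Xi:=\sum_i(\xi_i-\E(\xi_i))$, so that $\E(\|\Xi\|^2)\sim n\mathbf V$. Integrating (\ref{talagrand}) gives ${\rm var}(\|\Xi\|)=o(n\mathbf V)$, and then $\E(\|\Xi\|)\sim(n\mathbf V)^{1/2}$. Take $t=n^{-\nu/4}(n\mathbf V)^{1/2}$. By (\ref{talagrand}) and Bernstein's inequality, outside an event of probability $O(\exp(-n^{\nu/4}))$,
\[
\|\Xi\|^2=(1+o(1))n\mathbf V\quad\text{and}\quad|\langle\Xi,\E(\xi_1)\rangle|\leqslant t\|\E(\xi_1)\|.
\]
Therefore, $\|n^{-1}\sum_i\xi_i\|^2=(1+o(1))(\|\E(\xi_1)\|^2+\mathbf V/n)$. A union bound over at most $n^2$ pairs proves (\ref{ISE}).

\medskip\noindent\textbf{Step 4. The product.} The same argument, applied to $K_{h'}(X_i-\cdot)$ in $\mathbb L^2(I,dx)$, gives
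\[
\int_I(\widehat f_{h'}-f)^2\geqslant(1-o(1))\frac{\mathfrak c_0}{nh'}\int_If.
\]
If $\delta\leqslant n^{-\nu/2}$, then $h/h'\to1$ and $\mathbf V/h'\geqslant(1-o(1))\mathfrak c_2\int_I(b')^2$. Otherwise, $\mathbf V/h'\gtrsim\delta^2n^{2\nu}\geqslant n^\nu$, and the same bound holds. With (\ref{ISE}), this proves (\ref{product}). Finally, for every $a>0$, the Cauchy-Schwarz inequality gives
\[
1=\left(\int K\right)^2\leqslant\frac\pi a\int(a^2+u^2)K(u)^2du=\pi\left(a\mathfrak c_0+\frac{\mathfrak c_2}a\right).
\]
The choice $a=(\mathfrak c_2/\mathfrak c_0)^{1/2}$ yields $4\pi^2\mathfrak c_0\mathfrak c_2\geqslant1$.

\end{document}
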